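# A Tight Bit Complexity Bound for Preserving the Minimizer Selected by Push-Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Polyak–Łojasiewicz (PL) condition, compressed push-pull methods converge linearly with messages of bounded length. A PL function can have many minimizers, and we ask how many bits it takes to reach the one that the uncompressed method selects. We determine this number up to absolute constants, for every directed network and among all randomized protocols. For a fixed network, dimension $p$, condition number $\kappa$ and a small step-size of order $1/L$, accuracy $\varepsilon$ costs each agent $\Theta(p\kappa^2\log^2(1/\varepsilon))$ bits. Convex costs still require $\Theta(p\kappa\log^2(1/\varepsilon))$ bits. Hence every method with bounded messages and a uniform linear rate changes the selected minimizer on some convex problem, with or without error feedback. The robust compressed push-pull method attains our bound once the decay of its scale is postponed.

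**Index Terms:** Decentralized optimization, communication complexity, dynamic scaling, directed graph, implicit bias.

## I. Introduction

We consider $n$ agents that communicate over a directed network in order to solve

$$\min_{x\in\mathbb R^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is known only to agent $i$ and $f$ satisfies the PL condition.

The Push-Pull/AB method [3], [4] solves (1) by gradient tracking with two stochastic matrices. Difference compression [5], [7] and a shrinking quantizer range [6] shorten the messages of such methods. Liao, Li and Pu [1] combined both devices in the robust compressed push-pull method (RCPP). They proved linear convergence under the PL condition for compressors with both relative and absolute errors. Later work covers general nonconvex costs [2], locally bounded compressors [8] and exact diffusion with error feedback [9].

The guarantee in [1] concerns the objective value and the disagreement between agents. It leaves open *which* minimizer is reached. This matters in overparameterized learning, where the algorithm's choice among the minimizers is the learned model. We therefore ask: **can communication be compressed without changing the selected minimizer?**

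Two known results suggest that it can. Error feedback keeps the iterates near the span of the gradients, which leads to the minimum-norm solution in least squares [10]. With a single worker, differential quantization follows the unquantized trajectory at a fixed bit rate [11]. The sensitivity of outputs to inexact oracles was studied in [12], without counting bits. The classical bit lower bounds for convex problems [13], [14] grow like $\log(1/\varepsilon)$, which is compatible with bounded messages.

We show that the answer is negative as soon as there are two agents. Our results are the following.

- We prove a lower bound of order $\log^2(1/\varepsilon)$ for arbitrary protocols, even with convex costs. It is tight in the dimension, step-size, PL constant and degree of nonconvexity. To our knowledge, no bound superlinear in $\log(1/\varepsilon)$ was known for this task.
- We attain the bound on every directed network by running RCPP with a scale that rises before it decays.
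- We show that $O(\log(1/\varepsilon))$ bits suffice when the costs are both convex and twice continuously differentiable. Neither property suffices alone.

Table I compares these bounds with earlier ones.

**Table I.** Bits per agent for accuracy $\varepsilon$, on a fixed network with step-size of order $1/L$.

| References | Costs | Target | Bits |
|---|---|---|---|
| [13], [14] | quadratic | unique minimizer | $\Omega(p\log\frac1\varepsilon)$ |
| [1], with rounding | PL | any minimizer | $O(\log\frac1\varepsilon)$ ¹ |
| **Theorems 1, 2** | PL | selected minimizer | $\Theta(p\kappa^2\log^2\frac1\varepsilon)$ |
| **Theorems 1, 2** | PL, convex | selected minimizer | $\Theta(p\kappa\log^2\frac1\varepsilon)$ |
| **Theorem 3** | PL, convex, $C^2$ | selected minimizer | $O(\log\frac1\varepsilon)$ ¹ |
| **Theorem 4** | PL, bounded higher derivatives | selected minimizer | $\Omega(\log^2\frac1\varepsilon)$ ¹ |

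¹ Only the dependence on $\varepsilon$ is shown.

Section II defines the problem and Section III describes the algorithm. Section IV contains the matching bounds. Section V treats two special classes of costs, and Section VI concludes. The longer proofs are in the Appendix.

### A. Notation

The rows of $X^k,Y^k,G^k\in\mathbb R^{n\times p}$ are the iterates $x_i^k$, the trackers $y_i^k$ and the gradients $\nabla f_i(x_i^k)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$ sums the absolute values of all entries. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_a$ for a standard basis vector, $v_\pm=\max\{\pm v,0\}$, and $[\cdot]$ for an indicator.

## II. Problem Formulation

We first state the assumptions and then define the communication task.

### A. Networks and costs

**Assumption 1.** The matrix $R$ is row stochastic, $C$ is column stochastic, and both are supported on the communication graph. The graphs of $R$ and $C^\top$ have spanning trees with a common root. For given $\gamma_x,\gamma_y\in(0,1]$, the matrices

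$$A=I-\gamma_x(I-R),\qquad B=I-\gamma_y(I-C)$$

have positive diagonals.

Then $A^k\to\mathbf 1\pi^\top$ and $B^k\to\nu\mathbf 1^\top$ geometrically, where $\pi,\nu$ are probability vectors with $\pi^\top\nu>0$ [3]. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ contain nonnegative step-sizes. Put

$$\lambda=\max_i\lambda_i,\qquad \bar\lambda=n\pi^\top\Lambda\nu,$$

and assume $\bar\lambda>0$. A *network constant* depends only on $A$, $B$ and $\Lambda/\lambda$.

**Assumption 2.** Let $0<\mu\le L$ and $0\le\ell\le L$. Each $\nabla f_i$ is $L$-Lipschitz, each $f_i+\frac\ell2\|\cdot\|^2$ is convex, and $\|\nabla f_i(0)\|\le L$. The function $f$ attains its minimum $f^*$ and satisfies

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x.$$

**Remark 1.** For $\ell=L$ the convexity requirement is automatic, and we obtain the class of [1] with normalized initial gradients. For $\ell=0$ the costs are convex. We write $\kappa=L/\mu$.

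**Assumption 3.** $\lambda L\le\lambda_0$, where $\lambda_0>0$ is a sufficiently small network constant.

The proofs impose finitely many conditions on $\lambda_0$. Assumptions 1–3 hold throughout. The letter $K$ denotes constants that may depend on all the parameters above, but not on $k$, $\varepsilon$ or the particular costs.

### B. The selected minimizer and its bit complexity

Push-Pull starts from $X^0=0$, $Y^0=G^0$ and iterates

$$X^{k+1}=A(X^k-\Lambda Y^k),\qquad Y^{k+1}=B(Y^k+G^{k+1}-G^k).\tag{2}$$

By Lemma 2 below, all agents converge to one minimizer $x^\circ$, which we call the *selected minimizer*. If $A=B=\mathbf 1\mathbf 1^\top/n$ and $\Lambda=\lambda I$, then (2) is gradient descent on $f$.

In a *protocol*, the agents write bits on a common board. They share random coins and have unlimited computing power. The board and the coins determine who writes next. A protocol is *$\varepsilon$-accurate* if, for all costs satisfying Assumption 2, each agent outputs a point within distance $\varepsilon$ of $x^\circ$ with probability at least $2/3$.

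Let $\operatorname{Bits}(\varepsilon)$ be the smallest per-agent bound on the number of bits written by an $\varepsilon$-accurate protocol. The common board only strengthens our lower bounds. Our algorithms use only the edges of the graph.

## III. Compressed Push-Pull with a Rising Scale

We recall RCPP and then specify two schedules for its scale.

### A. The RCPP iteration

With both memory parameters equal to one, the method of [1] takes the following form. The compressor $\mathcal C$ acts on each row, and only its outputs are transmitted.

> **Algorithm 1 (RCPP).** Set $X^0=\widehat X^{-1}=\widehat Y^{-1}=0$ and $Y^0=G^0$. For $k=0,1,\dots$:
>
> 1. $\widetilde X^k=X^k-\Lambda Y^k$
> 2. $\widehat X^k=\widehat X^{k-1}+s_k\,\mathcal C\big((\widetilde X^k-\widehat X^{k-1})/s_k\big)$
> 3. $X^{k+1}=\widetilde X^k-\gamma_x(I-R)\widehat X^k$
> 4. $\widetilde Y^k=Y^k+G^{k+1}-G^k$
> 5. $\widehat Y^k=\widehat Y^{k-1}+s_k\,\mathcal C\big((\widetilde Y^k-\widehat Y^{k-1})/s_k\big)$
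> 6. $Y^{k+1}=\widetilde Y^k-\gamma_y(I-C)\widehat Y^k$

Define $E_x^k=\widehat X^k-\widetilde X^k$, $E_y^k=\widehat Y^k-\widetilde Y^k$ and $d_k=\|E_x^k\|+\|E_y^k\|/L$. Then

$$\begin{aligned}X^{k+1}&=A(X^k-\Lambda Y^k)-(I-A)E_x^k,\\ Y^{k+1}&=B(Y^k+G^{k+1}-G^k)-(I-B)E_y^k.\end{aligned}\tag{3}$$

Unless stated otherwise, $\mathcal C$ rounds each entry to a nearest integer. Its error is purely absolute, and $d_k\le Ks_k$.

We also consider *tracker feedback*, which is standard error feedback [7], [10] applied to Line 5. In that line, $\widetilde Y^k$ is replaced by $\widetilde Y^k+U^k$, where $U^0=0$ and $U^{k+1}=\widetilde Y^k+U^k-\widehat Y^k$. This gives

$$E_y^k=U^k-U^{k+1},\qquad \|U^{k+1}\|\le Ks_k.\tag{4}$$

### B. Two schedules

Put $\vartheta=e^{-\bar\lambda\mu/4}$ and $q=\sqrt{1+6\bar\lambda\ell}$. The *geometric schedule* $s_k=\vartheta^{k/2}$ is of the type used in [1]. For a target accuracy $\varepsilon$, we introduce the *rising schedule*

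$$T_\varepsilon=\Big\lceil\frac5{\bar\lambda\mu}\ln\frac1\varepsilon\Big\rceil,\qquad s_k=\varepsilon^{5/4}\begin{cases}q^{k-T_\varepsilon},&k\le T_\varepsilon,\\ \vartheta^{(k-T_\varepsilon)/2},&k>T_\varepsilon.\end{cases}\tag{5}$$

Before time $T_\varepsilon$, the earliest messages are the most precise, because their errors have the most time to grow. For convex costs the first phase is constant.

## IV. Complexity Analysis

We begin with three lemmas about (3). The first expresses it as gradient descent with a summable memory.

**Lemma 1.** There are matrices $\Psi_j$, independent of the costs, and a network constant $\Gamma$ with $\sum_{j\ge1}\|\Psi_j\|_1\le\Gamma\lambda$, such that for $k\ge1$,

$$X^k=A^k(X^0-\Lambda G^0)-\frac{\bar\lambda}n\mathbf 1\mathbf 1^\top\sum_{j=1}^{k-1}G^j-\sum_{j=1}^{k-1}\Psi_{k-j}G^j+N^k,$$

where $\|N^k\|\le K\sum_{j<k}d_j$.

*Proof:* Appendix B.

We choose $\lambda_0$ so that $\bar\lambda L\le1/8$ and $\Gamma\lambda L\le1/18$.

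**Lemma 2.** With $\bar x^k=\pi^\top X^k$,

$$\|X^{k+1}-X^k\|+\|Y^k\|+\|X^k-\mathbf 1\bar x^k\|+\sqrt{f(\bar x^k)-f^*}\le K\Big(\vartheta^k+\sum_{j\le k}\vartheta^{k-j}d_j\Big).$$

In particular, if $\sum_kd_k<\infty$, all agents converge to a common minimizer $x^\infty$.

*Proof:* Appendix C.

**Lemma 3.** Let $X_\circ^k$ be the iterates of (2). If $d_k\le Dq^k$ for all $k<T$, then $\|X^T-X_\circ^T\|\le KT^{3/2}Dq^T$.

*Proof:* Appendix D.

Lemma 2 recovers the known fact that *some* minimizer is cheap to reach.

**Proposition 1.** With the geometric schedule, with or without tracker feedback, $\|x_i^k-x^\infty\|\le K\vartheta^{k/2}$, and every transmitted integer has magnitude at most $K$.

*Proof:* In both cases $d_k\le Ks_k$, so Lemma 2 gives $\|X^{k+1}-X^k\|+\|Y^k\|\le Ks_k$. Summing proves the first claim. It also follows that $\widetilde X^k-\widetilde X^{k-1}$, $\widetilde Y^k$, $E_x^k$, $E_y^k$ and $U^k$ are $O(s_k)$. The arguments of $\mathcal C$ are therefore bounded. ∎

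Our main result shows that the *selected* minimizer is more expensive. Define

$$\Xi=\frac p{\bar\lambda\mu}\Big(1+\frac\ell\mu\Big).$$

**Theorem 1.** Let $n\ge2$, $p\ge4$ and $\kappa\ge48$. There is an absolute constant $c_1>0$ with the following property for all sufficiently small $\varepsilon$. For every $\varepsilon$-accurate protocol and every agent $a$, in the worst case either

- agent $a$ writes at least $c_1\Xi\ln^2(1/\varepsilon)$ bits, or
- the other agents together write at least $\varepsilon^{-1/5}$ bits.

*Proof:* Appendix E.

**Theorem 2.** There is an absolute constant $c_2$ such that, for all sufficiently small $\varepsilon$, RCPP with schedule (5) satisfies $\|x_i^k-x^\circ\|\le\varepsilon$ for all $i$ and all $k\ge T_\varepsilon$. Each agent sends at most $c_2\Xi\ln^2(1/\varepsilon)$ bits before time $T_\varepsilon$. Thus, under the hypotheses of Theorem 1,

$$c_1\Xi\ln^2\frac1\varepsilon\le\operatorname{Bits}(\varepsilon)\le c_2\Xi\ln^2\frac1\varepsilon.\tag{6}$$

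*Proof:* Appendix F.

**Remark 2.** The constants $c_1,c_2$ do not depend on the network. The threshold for $\varepsilon$ does depend on the fixed parameters, and we have not optimized it. Since $T_\varepsilon$ is of order $\ln(1/\varepsilon)/(\bar\lambda\mu)$, (6) amounts to $(1+\ell/\mu)\log(1/\varepsilon)$ bits per coordinate and iteration.

**Remark 3.** In the hard instance, the cost of one agent steers another agent through a sequence of finely specified points. The cost of the second agent marks some points. Visiting a marked point pushes the iterates along a half-line of minimizers. Strong convexity would erase this push, but here it persists in the limit.

**Corollary 1.** Under the hypotheses of Theorem 1, consider any method in which each agent sends at most $bp$ bits per iteration.

1. For every large $k$, there are admissible costs and an agent $i$ such that, with probability greater than $1/3$,
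$$\|x_i^k-x^\circ\|>\exp\Big(-\sqrt{2bpk/(c_1\Xi)}\Big).$$
2. Suppose the method has a limit $x^\infty$ with $\mathbb E\|x_i^k-x^\infty\|\le K\varrho^k$, for some $\varrho<1$, uniformly over the costs. Then $x^\infty\ne x^\circ$ with positive probability on some instance with convex costs.

*Proof:* For the first claim, apply (6) with $c_1\Xi\ln^2(1/\varepsilon)=2bpk$. If the second claim failed, Markov's inequality would give accuracy $3K\varrho^k$ on all convex instances. This contradicts the first claim with $\ell=0$. ∎

By Proposition 1, the corollary applies to RCPP with the geometric schedule, even with tracker feedback. It also shows that the trajectory-following property of [11] cannot extend to two workers on PL problems.

## V. Two Special Classes of Costs

The convex instances in Theorem 1 have a solution set with a boundary. The next result shows that such a boundary is necessary.

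**Theorem 3.** Let the $f_i$ be convex, and let the minimizers of $f$ form an affine subspace with direction space $\mathcal V$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and let $e_i^k$ be the $i$-th row of $E_y^k$. Every run of (3) with $\sum_kd_k<\infty$ satisfies

$$x^\infty-x^\circ=\sum_{i=1}^n\Big(\pi_i\lambda_i-\frac{\bar\lambda}n\Big)\sum_{k\ge0}\Pi e_i^k.\tag{7}$$

Consequently:

1. If $\pi_i\lambda_i$ is independent of $i$, then $x^\infty=x^\circ$ for every such run. Otherwise, if $\mathcal V\ne\{0\}$, some unbiased compressor with purely absolute error changes the limit with positive probability.
2. On every network, RCPP with the geometric schedule and tracker feedback reaches $x^\circ$ to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ bits per agent.

*Proof:* Appendix G.

**Remark 4.** The minimizers of a $C^2$ PL function form a $C^1$ submanifold without boundary [17, Theorem 2.16]. A closed convex set of this kind is affine, so Theorem 3 covers all convex $C^2$ costs. In least squares, $x^\circ$ is the minimum-norm solution. Part 2 thus carries the observation of [10] over to directed networks.

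Without convexity, additional smoothness does not restore the logarithmic bound.

**Theorem 4.** Under the hypotheses of Theorem 1, fix $\ell>0$ and an integer $j\ge3$. Restrict the costs to $C^\infty$ functions whose derivatives of orders $3,\dots,j$ have norm at most $1$. There is an absolute constant $c_3>0$ such that, for all sufficiently small $\varepsilon$,

$$\operatorname{Bits}(\varepsilon)\ge\frac{c_3\,p}{j^3\bar\lambda\mu}\ln^2\frac1\varepsilon.$$

*Proof:* Appendix H.

## VI. Conclusions

Under the PL condition, the bit cost of reaching some minimizer is linear in the number of digits required. The cost of reaching the selected minimizer is quadratic, and RCPP with a rising scale is optimal for that task up to an absolute constant. These are worst-case results for small step-sizes and high accuracy. The exact leading constant and the size of the displacement on typical learning problems remain open.

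## Appendix

### A. Supplementary lemmas

The first lemma is a weak form of the known bound for lopsided set disjointness [15], [16]. We prove the version that we use.

**Lemma 4.** Let $M\ge2$. One player holds $z\in\{1,\dots,Q\}^M$, and another holds sets $\mathcal M_1,\dots,\mathcal M_M\subseteq\{1,\dots,Q\}$. They must announce whether there is a *hit*, meaning that $z_k\in\mathcal M_k$ for some $k$. There is an absolute $c_0>0$ such that, in any public-coin protocol with error at most $1/3$, their worst-case bit counts $\alpha,\beta$ satisfy

$$\alpha\ge c_0\Big(\frac M3\log_2Q-M-6\Big)\quad\text{or}\quad\beta\ge c_0\Big(\frac{\sqrt Q}{103M}-6\Big).$$

*Proof:* A constant number $1/c_0$ of repetitions reduces the error to $10^{-3}$. Suppose that the new counts, again denoted by $\alpha,\beta$, are smaller than the two expressions in parentheses.

Choose $z$ uniformly, and put each element in each $\mathcal M_k$ independently with probability $1/M$. Fix the coins so that the average error is at most $10^{-3}$. There is no hit with probability $(1-1/M)^M\ge1/4$.

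Each leaf of the protocol is a rectangle $\mathcal A\times\mathcal B$. For a fixed second input, at most $2^\alpha$ leaves are reachable. Leaves with $\Pr(\mathcal A)<2^{-\alpha}/20$ therefore have total probability at most $1/20$. The same holds for leaves with $\Pr(\mathcal B)<2^{-\beta}/20$. Hence a total probability of at least $0.149$ is carried by leaves that announce no hit and satisfy

$$|\mathcal A|\ge2\cdot2^MQ^{2M/3},\qquad\Pr(\mathcal B)\ge2e^{-\sqrt Q/(103M)}.$$

Fix such a leaf. Call $(k,j)$ *light* if at most a fraction $Q^{-1/2}$ of the strings in $\mathcal A$ have $z_k=j$. Each coordinate has at most $\sqrt Q$ values that are not light. So at most $2^MQ^{2M/3}$ strings have fewer than $M/3$ light coordinates, and these make up at most half of $\mathcal A$.

Let $\Phi$ be the fraction of $z\in\mathcal A$ that have a hit at a light pair. It is a function of the random sets, and $\mathbb E\Phi\ge\frac12(1-e^{-1/3})>0.14$. Changing whether $j\in\mathcal M_k$ affects $\Phi$ only for light pairs, and then by at most $\Pr_{z\in\mathcal A}(z_k=j)$. The squares of these bounds sum to at most $M/\sqrt Q$. McDiarmid's inequality gives

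$$\Pr(\Phi<0.07)\le e^{-2(0.07)^2\sqrt Q/M}\le e^{-\sqrt Q/(103M)}.$$

Thus $\Phi\ge0.07$ on at least half of $\mathcal B$, and the leaf errs with conditional probability at least $0.035$. The total error is at least $0.149\cdot0.035>10^{-3}$, a contradiction. ∎

The next two lemmas provide a clock and a signalling channel inside Push-Pull. Fix $0<m\le L$.

**Lemma 5.** Let $\bar r_i^k$ be the iterates of (2) for the scalar costs $f_i(r)=mr^2/2$, started from $\bar r_i^0=1$. There are $\rho\in[e^{-2m\bar\lambda},1)$, $\delta_0>0$ and $k_0\ge1$ such that, for each $i$, the intervals

$$I_i^k=[\bar r_i^k-\delta_0\rho^k,\ \bar r_i^k+\delta_0\rho^k],\qquad k\ge k_0,$$

are disjoint, lie in $(0,\infty)$, and contain no $\bar r_i^j$ with $j\ne k$.

*Proof:* With $Z=Y/m$ and $h=m\lambda$, the iteration is

$$X^+=A\big(X-h(\Lambda/\lambda)Z\big),\qquad Z^+=B(Z+X^+-X).$$

It preserves $\mathbf 1^\top(Z-X)$, and we restrict it to the subspace where this quantity is zero. At $h=0$ the full matrix is block triangular with diagonal blocks $A,B$. The restriction therefore has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. The right eigenvector is $(\mathbf 1,n\nu)$, and the left one is $(X,Z)\mapsto\pi^\top X$.

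By perturbation of a simple eigenvalue, the dominant eigenvalue for small $h$ is real and equals $\rho=1-m\bar\lambda+O(h^2)$. The spectral projection of the initial state $(\mathbf 1,\mathbf 1)$ tends to $(\mathbf 1,n\nu)$ as $h\to0$. For small $\lambda_0$, it follows that $\rho$ is in the stated range and that $\bar r_i^k/\rho^k$ has a positive limit.

For small $\delta_0$ and large $k$, the intervals are then disjoint and positive. They shrink to zero, so increasing $k_0$ also excludes the finitely many earlier values. ∎

**Lemma 6.** Fix agents $a\ne b$. Run (2) with $p=1$, $X^0=0$ and $G^k=mX^k+\xi_k\mathbf e_a$, where $\xi$ is an input sequence. There is a delay $\sigma\in\{1,\dots,2n\}$ with the following property. For all $k_1\ge1$ and all reals $z_0,\dots,z_{2n-1}$, some input supported in the block $\{k_1,\dots,k_1+4n-1\}$ satisfies

$$\max_k|\xi_k|\le K\max_j|z_j|,\qquad x_b^{k_1+\sigma+j}=z_j\quad(0\le j<2n),$$

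and $x_b^k=0$ outside the block.

*Proof:* Take $\xi_0=0$. For $k\ge1$, the pair $(X^k,Y^k-BG^k)$ is the state of a linear time-invariant system of dimension $2n$, and it is zero at time $1$. By Cramer's rule,

$$\sum_kx_b^kw^k=\frac{\mathsf n(w)}{\mathsf d(w)}\sum_k\xi_kw^k,$$

where $\mathsf n,\mathsf d$ are polynomials of degree at most $2n$, with $\mathsf n(0)=0$ and $\mathsf d(0)=1$.

If $\xi_k=1$ for all $k\ge1$, the run from time $1$ is Push-Pull for the costs $mx^2/2+[i=a]x$. By the last paragraph of Appendix C, it converges to $-1/(nm)\ne0$. Hence $\mathsf n\not\equiv0$, and we write $\mathsf n=w^\sigma\mathsf n_0$ with $\mathsf n_0(0)\ne0$.

Let $\mathsf s$ be the power series $(\sum_jz_jw^j)/\mathsf n_0(w)$ truncated after degree $2n-1$. The input $w^{k_1}\mathsf d\,\mathsf s$ produces the output $w^{k_1+\sigma}\mathsf n_0\mathsf s$. Both have the required support and values, and the input depends linearly on $z$. ∎

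### B. Proof of Lemma 1

Regard the $G^j$ as given inputs, so that (3) is linear. Without compression errors, induction gives

$$Y^k=\sum_{j=1}^kD_{k-j}G^j\quad(k\ge1),\qquad D_0=B,\quad D_i=B^{i+1}-B^i\quad(i\ge1).$$

For $1\le j<k$, the coefficient of $-G^{k-j}$ in $X^k$ is thus $\sum_{i<j}A^{j-i}\Lambda D_i$. Since $\sum_{i<j}D_i=B^j$, this coefficient equals $\frac{\bar\lambda}n\mathbf 1\mathbf 1^\top+\Psi_j$, where

$$\Psi_j=\mathbf 1\pi^\top\Lambda(B^j-\nu\mathbf 1^\top)+\sum_{i<j}(A^{j-i}-\mathbf 1\pi^\top)\Lambda D_i.$$

The sequences $A^i-\mathbf 1\pi^\top$, $B^i-\nu\mathbf 1^\top$ and $D_i$ are absolutely summable, which gives $\Gamma$.

The coefficient of $E_x^j$ in $X^k$ is bounded because the powers of $A$ are bounded. The coefficient of $E_y^j$ is bounded because, in addition, $\sum_i\|B^i(I-B)\|<\infty$. ∎

### C. Proof of Lemma 2

We follow the Lyapunov approach of [1], [3]. Here $c,c',c''$ are network constants. Choose norms of the form $X\mapsto\|SX\|$, with $S$ invertible, in which $A-\mathbf 1\pi^\top$ and $B-\nu\mathbf 1^\top$ respectively contract by a factor $\beta<1$. Set

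$$a_k=\|X^k-\mathbf 1\bar x^k\|_A,\quad b_k=\frac{\|Y^k-\nu\mathbf 1^\top Y^k\|_B}L,\quad g_k=\frac{\|\nabla f(\bar x^k)\|}L,$$

and $\Sigma_k=a_k+b_k+g_k$. Recursion (3) preserves the identity $\mathbf 1^\top Y^k=\mathbf 1^\top G^k$. Therefore

$$\|Y^k\|\le cL\Sigma_k,\qquad\|X^{k+1}-X^k\|\le c(a_k+\lambda L\Sigma_k+d_k).\tag{8}$$

Using $\|G^{k+1}-G^k\|\le L\|X^{k+1}-X^k\|$, we obtain

$$a_{k+1}\le\beta a_k+c(\lambda L\Sigma_k+d_k),\qquad b_{k+1}\le\beta b_k+c'a_k+c(\lambda L\Sigma_k+d_k).$$

Let $\eta_k=b_k+\frac{2c'}{1-\beta}a_k$ and $\beta_1=(3+\beta)/4$. For small $\lambda_0$ we have $\eta_{k+1}\le\beta_1\eta_k+c(\lambda Lg_k+d_k)$, and hence

$$\eta_{k+1}^2\le\beta_1\eta_k^2+c(\lambda^2L^2g_k^2+d_k^2).$$

Next, $\bar x^{k+1}=\bar x^k-\pi^\top\Lambda Y^k=\bar x^k-\bar\lambda(\nabla f(\bar x^k)+\Delta_k)$ with $\|\Delta_k\|\le cL\eta_k$. Smoothness and $\bar\lambda L\le1$ give

$$f(\bar x^{k+1})\le f(\bar x^k)-\tfrac12\bar\lambda L^2g_k^2+c''\bar\lambda L^2\eta_k^2.$$

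Define $V_k=f(\bar x^k)-f^*+\omega\eta_k^2$ with $\omega=2c''\bar\lambda L^2/(1-\beta_1)$. For small $\lambda_0$,

$$V_{k+1}\le f(\bar x^k)-f^*-\tfrac14\bar\lambda L^2g_k^2+\tfrac{1+\beta_1}2\omega\eta_k^2+Kd_k^2\le\big(1-\tfrac12\bar\lambda\mu\big)V_k+Kd_k^2,$$

where the last step uses the PL condition. Thus $\sqrt{V_{k+1}}\le\vartheta\sqrt{V_k}+Kd_k$. Assumption 2 gives $V_0\le K$, and smoothness gives $Lg_k^2\le2V_k$. Together with (8), this proves the lemma.

The same proof works from any initial state with $\mathbf 1^\top Y=\mathbf 1^\top G$, with $K$ depending on that state. ∎

### D. Proof of Lemma 3

Let $\Delta$ denote the difference between the two runs. Lemma 1 gives $\Delta X^k=Z^k+P^k$, where

$$Z^k=-\frac{\bar\lambda}n\mathbf 1\mathbf 1^\top\sum_{j=1}^{k-1}\Delta G^j,\qquad P^k=N^k-\sum_{j=1}^{k-1}\Psi_{k-j}\Delta G^j.$$

Each $f_i+\frac\ell2\|\cdot\|^2$ is convex with a $2L$-Lipschitz gradient. Cocoercivity gives $\langle\Delta G+\ell\Delta X,\Delta X\rangle\ge\|\Delta G+\ell\Delta X\|^2/(2L)$, and so

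$$\langle\Delta G,\Delta X\rangle\ge\frac{\|\Delta G\|^2}{4L}-\frac{3\ell}2\|\Delta X\|^2.$$

Substituting $\Delta X=Z+P$ and using $|\langle\Delta G,P\rangle|\le\|\Delta G\|^2/(8L)+2L\|P\|^2$, we get

$$\langle\Delta G,Z\rangle\ge\frac{\|\Delta G\|^2}{8L}-3\ell\|Z\|^2-5L\|P\|^2.$$

The rows of $Z^k$ are equal and $\bar\lambda L\le1/8$. Expanding the square therefore yields

$$\|Z^{k+1}\|^2\le q^2\|Z^k\|^2-\frac{\bar\lambda}{8L}\|\Delta G^k\|^2+10\bar\lambda L\|P^k\|^2.\tag{9}$$

For a sequence $W$, write $\|W\|_q^2=\sum_{k=1}^Tq^{-2k}\|W^k\|^2$. Since $q\ge1$, Young's convolution inequality gives

$$\|P\|_q^2\le2\Gamma^2\lambda^2\|\Delta G\|_q^2+2\|N\|_q^2.$$

Multiply (9) by $q^{-2k}$, sum over $1\le k\le T$, and use $Z^1=0$ and $\Gamma\lambda L\le1/18$. The result is

$$q^{-2T}\|Z^{T+1}\|^2+\frac{\bar\lambda}{16L}\|\Delta G\|_q^2\le20\bar\lambda L\|N\|_q^2.$$

Hence $Z^{T+1}$, $\Delta G^T$ and $P^T$ have norm at most $Kq^T\|N\|_q$, and so does $\Delta X^T$. Finally, $\|N^k\|\le KkDq^k$ gives $\|N\|_q\le KT^{3/2}D$. ∎

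### E. Proof of Theorem 1

We reduce from Lemma 4. Encoding a set by bumps on a grid is a familiar device, used for general nonconvex minimization in [14]. Here the bumps must preserve the PL condition and, when $\ell=0$, convexity.

Fix $b\ne a$ and put $m=8\mu\le L/6$. Write

$$x=(y,t,v),\qquad y=(r,u),\qquad r,t,v\in\mathbb R,\quad u\in\mathbb R^{p-3}.$$

Translate the coordinates so that the common initial point is $(r,u,t,v)=(1,0,1,0)$. The coordinates $r,t$ serve as clocks, $u$ carries the symbols, and $v$ records a hit.

**1) Parameters and the planned run.** Take $\rho,\delta_0,k_0$ from Lemma 5, and set

$$\delta=2\varepsilon\,(1+n\Gamma\lambda/\bar\lambda),\qquad\tau=\sqrt\kappa\,\delta.$$

Let $T$ be the largest integer with $\delta_0\rho^{2T}\ge3\tau$. Define

$$r_*=\delta_0\rho^T,\qquad\theta=\frac{24n\varepsilon}{\bar\lambda m}\Big(1+\frac{\bar\lambda\ell}8\Big)^{-T}.$$

Since $r_*=\Theta(\sqrt\varepsilon)$, we have $\theta\le r_*$ for small $\varepsilon$.

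Pack as many disjoint blocks of length $4n$ as possible into $\{k_0,\dots,T\}$. In each block, Lemma 6 controls agent $b$ at $2n$ times. Let $\mathcal K$ be the set of all these times, and let $M=|\mathcal K|$. The alphabet is

$$\mathcal U=2\theta\,\mathbb Z^{p-3}\cap[0,\delta_1r_*]^{p-3},\qquad Q=|\mathcal U|,$$

where $\delta_1>0$ is small and independent of $\varepsilon$. Agent $a$ holds symbols $z_k\in\mathcal U$, and agent $b$ holds sets $\mathcal M_k\subseteq\mathcal U$, for $k\in\mathcal K$.

Apply Lemma 6 to each block and each coordinate of $u$, and add the results. This gives inputs $\xi_k\in\mathbb R^{p-3}$ and responses $\bar u_i^k$ with $\bar u_b^k=z_k$ for $k\in\mathcal K$. We choose $\delta_1$ so that $\|\xi_k\|\le mr_*/24$ for all symbols. The *planned run* is

$$y_i^k=\bar y_i^k:=(\bar r_i^k,\bar u_i^k),\qquad t_i^k=\bar r_i^k,\qquad v_i^k=0.$$

Agent $a$ can compute it from its own input.

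**2) The costs.** Let $\zeta(y)=\frac14(1-\|y\|^2)_+^2$. This function is $C^1$, satisfies $\|\nabla\zeta\|\le1/2$, and has Hessian between $-I$ and $2I$ off the unit sphere. Define

$$\varphi(y)=\sum_{k=k_0}^T4\langle\xi_k,u-\bar u_a^k\rangle\,\zeta\Big(\frac{y-\bar y_a^k}{r_*}\Big),\qquad\chi(y)=\theta\sum_{k\in\mathcal K}\sum_{z\in\mathcal M_k}\zeta\Big(\frac{y-(\bar r_b^k,z)}\theta\Big).$$

By Lemma 5 and the grid spacing, the supports within each sum have disjoint interiors. They also avoid $y=0$ and the initial point. It follows that:

- $\nabla\varphi$ is Lipschitz with constant $12\max_k\|\xi_k\|/r_*\le m/2$;
- $\|\nabla\chi\|\le1/2$, $\nabla\chi$ is $(2/\theta)$-Lipschitz, and $\chi+\|y\|^2/(2\theta)$ is convex.

We also use

$$H(w)=\max_{0\le s\le\theta/4}\big(sw-\tfrac12s^2\big),\qquad\omega_h(v)=\int_0^v\min\{w_+,(2h-w)_+\}\,dw.$$

Thus $H'(w)=\min\{w_+,\theta/4\}$. The function $\omega_h$ vanishes for $v\le0$ and equals $h^2$ for $v\ge2h$. The costs are

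$$\begin{aligned}F_i(y,v)&=\tfrac m2\big(\|y\|^2+v_-^2\big)+[i=a]\,\varphi(y)+[i=b]\,mH(\chi(y)-v),\\ g(t,v)&=-\frac\ell{4\tau^2}\,\omega_\tau(t-\tau)\,\omega_\delta(v),\\ f_i(y,t,v)&=F_i(y,v)+\tfrac m2t^2+g(t,v).\end{aligned}$$

Only $f_a$ depends on the symbols, and only $f_b$ depends on the sets.

**3) Verification of Assumption 2.** The function $F_a$ is convex because $\nabla\varphi$ is $(m/2)$-Lipschitz. For $F_b$, observe that

$$H(\chi(y)-v)+\tfrac18\|y\|^2=\max_{0\le s\le\theta/4}\big(s\chi(y)+\tfrac18\|y\|^2-sv-\tfrac12s^2\big)$$

is a maximum of convex functions. Hence every $F_i$ is convex.

The gradient $H'(\chi-v)(\nabla\chi,-1)$ is Lipschitz with constant $\frac54+\frac\theta4\cdot\frac2\theta=\frac74$. The function $g$ is $C^1$ and piecewise polynomial. Its second partial derivatives have magnitude at most $\ell/4$, since $\delta\le\tau$, so $\nabla g$ is $(\ell/2)$-Lipschitz. Therefore $f_i+\frac\ell2\|\cdot\|^2$ is convex, and $\nabla f_i$ is Lipschitz with constant $\frac{11}4m+\frac\ell2\le L$. The initial gradients have norm $m\sqrt2\le L$.

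It remains to check the PL condition. The average $F=\frac1n\sum_iF_i$ vanishes on the half-line $\mathcal Z=\{y=0,\ v\ge0\}$, and

$$F\ge\tfrac m4\big(\|y\|^2+v_-^2\big)=\tfrac m4\operatorname{dist}^2(\cdot,\mathcal Z).$$

Convexity gives $F\le\|\nabla F\|\operatorname{dist}(\cdot,\mathcal Z)$. Combining the two inequalities yields $\|\nabla F\|^2\ge mF/4$.

Since $\ell\delta^2\le\mu\tau^2$ and $g=0$ for $t\le\tau$, we have $-mt^2/4\le g\le0$ and $|\partial_tg|\le m|t|/4$. In particular, $f^*=0$. Both $\partial_vF$ and $\partial_vg$ are nonpositive, so they do not cancel. Consequently,

$$\|\nabla f\|^2\ge\|\nabla F\|^2+\tfrac9{16}m^2t^2\ge\tfrac m4\big(F+\tfrac m2t^2\big)\ge\tfrac m4f=2\mu f.$$

**4) The limit when there is no hit.** At $v=0$, the gradients of $g$ and $v_-^2$ vanish. At the planned points, $\nabla\varphi(\bar y_a^k)=(0,\xi_k)$ for all $k$. Also, $\chi(\bar y_b^k)$ equals $\theta/4$ if there is a hit at time $k$, and zero otherwise.

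By induction, Push-Pull follows the planned run up to and including the time of the first hit. If there is no hit, it follows that run forever, and the last coordinate of $x^\circ$ is $v^\circ=0$.

**5) The limit when there is a hit.** Let the first hit occur at time $k_*\le T$. We claim that $v^\circ>2\varepsilon$. Put

$$w_i^k=-\partial_vf_i(x_i^k)\ge0,\qquad S_k=\frac{\bar\lambda}n\sum_{j<k}\mathbf 1^\top w^j.$$

Since $v^0=w^0=0$, Lemma 1 gives $v^k=S_k\mathbf 1+\sum_{j<k}\Psi_{k-j}w^j$. Hence

$$\sum_{j\le k}\|v^j-S_j\mathbf 1\|_1\le\frac{n\Gamma\lambda}{\bar\lambda}S_k.\tag{10}$$

The run converges to a minimizer, so $\mathbf 1^\top w^k\to0$. Nonnegativity gives $w^k\to0$, and therefore $S_k\uparrow v^\circ$. The hit itself gives $S_{k_*+1}=\bar\lambda m\theta/(4n)$.

Suppose that $v^\circ\le2\varepsilon$. Then (10) yields $v_i^k\le\delta$ for all $i,k$. For $k_*\le k\le2T$, Lemma 5 gives $\bar r_i^k\ge\delta_0\rho^{2T}\ge3\tau$. Since $\partial_tg=0$ for $t\ge3\tau$, induction shows that $t_i^k=\bar r_i^k$ throughout this range. Thus, in the same range,

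$$w_i^k\ge\frac\ell4\,\omega_\delta'(v_i^k)\ge\frac\ell4\,v_i^k.$$

Sum over agents and times, and use (10) and $\Gamma\lambda\ell\le1$. For $k_*<k\le2T+1$ this gives

$$2S_k\ge S_{k_*+1}+\frac{\bar\lambda\ell}4\sum_{j=k_*+1}^{k-1}S_j.$$

The right side therefore grows by a factor of at least $1+\bar\lambda\ell/8$ at each step. It follows that

$$S_{2T+1}\ge\frac{\bar\lambda m\theta}{8n}\Big(1+\frac{\bar\lambda\ell}8\Big)^T=3\varepsilon,$$

which contradicts $S_{2T+1}\le v^\circ\le2\varepsilon$.

**6) Counting.** Given an $\varepsilon$-accurate protocol, let the first player simulate agent $a$ and the second simulate everyone else. The second player announces a hit exactly when the last coordinate of agent $b$'s output exceeds $\varepsilon$. By Steps 4 and 5, this solves the problem of Lemma 4 with one extra bit.

We have $T=O(\ln(1/\varepsilon))$ and $M=T/2-O(1)$. Moreover, $\ln(1/\rho)\le16\bar\lambda\mu$ and $\ln(1+\bar\lambda\ell/8)\ge\bar\lambda\ell/16$. Hence

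$$T\ge\frac{\ln(1/\varepsilon)}{32\bar\lambda\mu}-K,\qquad\ln Q\ge(p-3)\ln\frac{\delta_1r_*}{2\theta}\ge(p-3)\Big(\frac12+\frac\ell{512\mu}\Big)\ln\frac1\varepsilon-K.$$

Since $p-3\ge p/4$, the first bound in Lemma 4 is at least $c_1\Xi\ln^2(1/\varepsilon)$ for small $\varepsilon$, with $c_1$ absolute. Since $\sqrt Q\ge\varepsilon^{-1/4}/K$, the second bound exceeds $\varepsilon^{-1/5}+1$. ∎

### F. Proof of Theorem 2

Write $T=T_\varepsilon$. Since $d_k\le Ks_k$, Lemma 3 gives $\|X^T-X_\circ^T\|\le KT^{3/2}\varepsilon^{5/4}$.

We also have $\vartheta^T\le\varepsilon^{5/4}$. By Lemma 2, the increments of both runs at times $k\ge T$ are at most $K\varepsilon^{5/4}\vartheta^{(k-T)/2}$. Each run therefore moves at most $K\varepsilon^{5/4}$ after time $T$. For small $\varepsilon$ and all $k\ge T$, we conclude that

$$\|x_i^k-x^\circ\|\le KT^{3/2}\varepsilon^{5/4}\le\varepsilon.$$

Next, $\sum_kd_k\le K$, so Lemma 2 bounds all variables of Algorithm 1 by $K$. Before time $T$, each agent thus sends $2pT$ integers of magnitude at most $K/s_0$. Since $\ln q\le3\bar\lambda\ell$, each integer fits in

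$$\log_2\frac1{s_0}+K\le\Big(\frac54+\frac{15\ell}\mu\Big)\log_2\frac1\varepsilon+K$$

bits. Multiplying by $2pT$ proves the upper bound. The lower bound in (6) follows from Theorem 1, because $\varepsilon^{-1/5}/n$ eventually exceeds $c_1\Xi\ln^2(1/\varepsilon)$. ∎

### G. Proof of Theorem 3

Let $x^*$ be a minimizer and let $v\in\mathcal V$. The convex functions $s\mapsto f_i(x^*+sv)$ have a constant sum, so each is affine. For every $x$ and every $s\in\mathbb R$,

$$f_i(x^*+sv)\ge f_i(x)+\langle\nabla f_i(x),x^*+sv-x\rangle.$$

This forces $\langle\nabla f_i(x),v\rangle$ to equal the slope of that affine function. Thus $G^k\Pi$ is the same constant matrix in both runs.

The difference $W^k=\Delta Y^k\Pi$ consequently satisfies $W^0=0$ and $W^{k+1}=BW^k-(I-B)E_y^k\Pi$. The series $\sum_jB^j(I-B)$ converges absolutely to $I-\nu\mathbf 1^\top$, so

$$\sum_kW^k=-(I-\nu\mathbf 1^\top)\sum_kE_y^k\Pi.$$

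Now sum the identity $\pi^\top\Delta X^{k+1}\Pi=\pi^\top\Delta X^k\Pi-\pi^\top\Lambda W^k$ over $k$. Since $x^\infty-x^\circ\in\mathcal V$, this gives (7).

The coefficients in (7) all vanish exactly when $\pi_i\lambda_i$ is constant. Otherwise, take a unit vector $v\in\mathcal V$, the geometric schedule, and $\mathcal C(x)=x\pm v$ with independent fair signs. Then

$$\mathbb E\|x^\infty-x^\circ\|^2=\sum_i\Big(\pi_i\lambda_i-\frac{\bar\lambda}n\Big)^2\sum_ks_k^2>0.$$

With tracker feedback, (4) gives $\sum_kE_y^k=0$, so $x^\infty=x^\circ$. Proposition 1 supplies the bit count. ∎

### H. Proof of Theorem 4

We modify Appendix E. Take $\zeta$ to be a nonnegative $C^\infty$ function supported in the unit ball, with $\zeta(0)=1/4$. Let $T$ be the largest integer with $r_*=\delta_0\rho^T\ge\varepsilon^{1/(2j^2)}$. Give the alphabet cube side $\delta_1r_*^{j-1}$, and define $\theta$ by $\bar\lambda\delta_1\theta^j/(4n)=3\varepsilon$. Again $\theta\le r_*$ for small $\varepsilon$. With $\varphi,\chi$ defined as before, set

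$$f_i=\tfrac m2\big(\|y\|^2+t^2\big)+[i=a]\,\varphi(y)-[i=b]\,\delta_1\theta^{j-1}\chi(y)\tanh v.$$

Now $\|\xi_k\|\le K\delta_1r_*^{j-1}$. The derivatives of orders $2,\dots,j$ of the last two terms are therefore bounded by $K\delta_1$, with $K$ independent of $\delta_1$ but depending on $j$. Choose $\delta_1$ so that this bound is at most $\min\{1,\ell,m/2\}$.

For each fixed $v$, the function $f$ is then $(m/2)$-strongly convex in $(y,t)$, with minimum $0$ at the origin. Hence $\|\nabla f\|^2\ge mf$, and the costs belong to the required class.

As in Step 4, the run follows the plan until the first hit, and $v^\circ=0$ if there is none. We still have $\partial_vf_i\le0$, so $S_k\uparrow v^\circ$ as in Step 5. A first hit at time $k_*$ gives $v^\circ\ge S_{k_*+1}=3\varepsilon$. Finally,

$$M\ge\frac{\ln(1/\varepsilon)}{64j^2\bar\lambda\mu}-K,\qquad\ln Q\ge\frac{p-3}{2j}\ln\frac1\varepsilon-K,$$

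and $M=O(\ln(1/\varepsilon))$. Lemma 4 completes the proof as in Step 6. ∎
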